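# Ironing in the Wrinkles: Lower Bounds for the Embedding of Ricci Flow Metrics

Claude

*Autonomous unpublished manuscript*

**Abstract.** The discrete Ricci flow changes the edge lengths of a graph in order to equalize their curvatures. Naama, Salamatian and Bronzino state that the limiting edge lengths can be realized exactly in a Euclidean, hyperbolic or spherical space. We show that this fails by essentially the largest possible factor. For infinitely many $m$, we construct a 7-regular unweighted graph with $m$ edges on which the flow converges, from every initial metric, to the same constant curvature metric. Any placement of the vertices in such a space of dimension $k\ge2$ distorts the limiting edge lengths by $\Omega(m^{1/k}+\log m)$, whereas unit edge lengths have distortion 1 in $\mathbb R^7$. The bound is optimal up to a constant when $k\ge\log m$, and up to a polylogarithmic factor otherwise. The logarithmic bound extends to products of spheres and Hadamard manifolds. It also holds with zero or positive limit curvature, for graphs of degree $O(\log m)$ and the flow started from unit lengths. In the other direction, we prove that on unweighted graphs of maximum degree $\Delta$ and girth at least $8\Delta+3$, constant curvature edge lengths can be realized in the plane with distortion at most $80\Delta^3$.

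## 1 Introduction

An embedding lets one study a graph with the tools of geometry. The conclusions are reliable only to the extent that distances in the target space agree with lengths in the graph. Since general edge lengths cannot be represented well in a simple space, it is natural to look for a preprocessing step that makes them easier to represent.

Naama, Salamatian and Bronzino [1] propose the discrete Ricci flow for this purpose. Their embedding theorem [1, Section 5.2] states that, once the flow has converged, the vertices can be placed in a homogeneous and isotropic space so that every edge has exactly its limiting length. Their argument uses a dimension bounded by the maximum degree. It assumes that spheres centered at the neighbors of a vertex have a common point whenever the triangle inequalities hold, which is false for three or more spheres. This leaves open whether the statement holds approximately, perhaps with more dimensions or a different curvature.

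This paper determines *how much distortion remains unavoidable after the flow has converged*. We ask only that the lengths of edges be preserved, and we allow any scale and any curvature of the target.

Our examples join the vertices of a regular graph to their images under four symmetries. We call the new edges chords. The chords are more negatively curved than the original edges, so the flow stretches them. We choose symmetries that move every vertex far, but for which every Lipschitz map into the target leaves some vertex close to its image.

The contributions are the following.

1. **We prove that the flow can create nearly worst-case distortion.** On a family of 7-regular unweighted graphs, the unique constant curvature metric needs distortion $\Omega(m^{1/k}+\log m)$ in every Euclidean, hyperbolic or spherical space of dimension $k\ge2$. The logarithmic bound also holds in mean square, and it appears after $O(\log\log m)$ iterations from unit lengths (Section 5).
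2. **We show that the sign of the limit curvature does not help.** For degree $O(\log m)$ and unit initial lengths, the bound $\Omega(\log m)$ also occurs with zero and with positive limit curvature (Section 6).
3. **We identify a case where an approximate embedding theorem holds.** For unweighted graphs of maximum degree $\Delta$ and girth at least $8\Delta+3$, the distortion in the plane is at most $80\Delta^3$, whatever the size of the graph (Section 7).

## 2 Motivation and background

The curvature considered here is due to Ollivier [2], in the form given by Lin, Lu and Yau [3]. Ni, Lin, Gao and Gu [4] used the lengths produced by a Ricci flow as a metric on networks. Li and Münch [5] proved convergence of a discrete flow with surgery, using the monotonicity and homogeneity of the update. We use the same two properties, together with a classical argument for concave increasing operators [6].

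When lengths can be chosen freely, the obstructions to embedding are well known. Every $n$-point metric embeds in Euclidean space with distortion $O(\log n)$ [7], and expanders show that this is optimal [8]. In $\mathbb R^k$, for fixed $k$, Matoušek [9] obtained the upper bound $O(n^{2/k}\log^{3/2}n)$ and a topological lower bound $\Omega(n^{1/\lceil k/2\rceil})$. These results concern all pairs of points. The closest work on preserving edges alone is that of Jain and Tu [10], who transfer all-pairs lower bounds to graphs of maximum degree three with suitably chosen lengths.

None of these results applies directly to Ricci flow limits, whose lengths cannot be chosen. For instance, on a regular expander of girth at least six, unit lengths already have constant curvature, and they are realized exactly by mapping the color classes to a regular simplex. The task is to make the flow produce bad lengths by itself, and to rule out any other constant curvature metric.

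Our graphs have two commuting families of edges, as do the left-right Cayley complexes of [11]. To detect distortion we use the spectral argument of [8], its extension to nonpositive curvature through barycenters (see [12]), and the Borsuk–Ulam theorem. Section 6 uses random abelian Cayley graphs [13]. Such graphs are known to give hard instances for all-pairs distortion [14].

## 3 Definitions

Graphs are finite, simple and connected, with at least three vertices. They are unweighted, meaning that the walk weights $w$ of [1] all equal 1. We write $m=|E|$. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line.

### 3.1 Optimal transport in graphs

A *length vector* is an element $d\in(0,\infty)^E$. We call it a *metric* if every edge is a shortest path between its ends, and then we also write $d$ for the shortest path distance. The *hop metric* $\mathbf 1$ gives every edge length 1. Inequalities between vectors are coordinatewise.

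The measure $\mu_x^\alpha$ has mass $\alpha$ at $x$ and mass $(1-\alpha)/\deg x$ at each neighbor of $x$. We abbreviate $\mu_x=\mu_x^{1/2}$. Let $W_d$ be the optimal transport cost for the shortest path distance of $d$, and set

$$Td(x,y)=W_d(\mu_x,\mu_y),\qquad xy\in E.$$

Each way of routing the mass along paths has a cost that is linear in $d$, with nonnegative coefficients, and $Td(x,y)$ is the least of these costs. Hence $T$ is monotone, positively homogeneous, concave and continuous. The triangle inequality for $W_d$ shows that $Td$ is always a metric.

### 3.2 Discrete Ricci curvature and flow

For a metric $d$, the Lin–Lu–Yau curvature $\kappa$ of an edge satisfies

$$W_d(\mu_x^\alpha,\mu_y^\alpha)=d(x,y)\bigl(1-(1-\alpha)\kappa(x,y)\bigr),\qquad \tfrac12\le\alpha\le1. \tag{1}$$

This is proved in [15] for the hop metric and in [16, Theorem 1.1] in general. Taking $\alpha=\frac12$ gives $Td=d\,(1-\kappa/2)$. The *discrete Ricci flow* of [1] is therefore the iteration of $T$, rescaled after each step to have mean edge length 1. A metric has constant curvature exactly when $Td$ is a multiple of $d$.

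We use two standard values of the hop curvature [3]. An $r$-regular graph of girth at least 6 has curvature $4/r-2$. The $p$-th Cartesian powers of $C_{26}$ and $K_{26}$ have curvatures $0$ and $26/(25p)$.

**Lemma 3.1.** *Suppose that a group acts on a graph by automorphisms, and that every nonidentity element moves every vertex by at least 6 hops. Then the quotient is a simple graph with the same degrees and the same hop curvatures.*

*Proof.* Consider the vertices in the closed neighborhoods of the two ends of an edge. Any two of them are at distance at most 3. If two were strictly closer in the quotient, a nonidentity element would move one of them by at most $3+2$ hops. The quotient map is therefore isometric on this set, which determines the degrees and the curvature. ∎

### 3.3 Edge distortion

Let $F:V\to M$ be a map into a metric space. For $e=xy$, put $\tau_e=d_M(F(x),F(y))/d(e)$. The *distortion* and the *mean square distortion* of $F$ are

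$$\operatorname{dist}(F)=\frac{\max_e\tau_e}{\min_e\tau_e},\qquad \operatorname{dist}_2(F)=\Bigl(\frac1m\sum_e\tau_e^2\Bigr)^{1/2}\Bigl(\frac1m\sum_e\tau_e^{-2}\Bigr)^{1/2}.$$

Both are infinite if some $\tau_e$ vanishes, and $\operatorname{dist}_2(F)\le\operatorname{dist}(F)$. Let $c_M(G,d)=\inf_F\operatorname{dist}(F)$. Rescaling $d$ or $M$ changes none of these quantities. We do not require $F$ to be injective, since in a manifold a small perturbation makes it so.

A *model space* is a Euclidean space, a hyperbolic space or a round sphere, of any curvature. The embedding theorem of [1] would give $c_M(G,d)=1$ for some model space $M$ whenever $d$ is a limit of the flow.

We also consider the larger class $\mathcal M$ of finite Riemannian products of round spheres and Hadamard manifolds. A Hadamard manifold is a complete, simply connected Riemannian manifold of nonpositive sectional curvature.

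## 4 Discrete Ricci flow on graphs with chords

Let $Q$ be the dihedral group of order 26, acting on $\mathbb Z_{13}$. Write $a_s$ for the reflection $j\mapsto s-j$, and let

$$A=\{a_0,a_1,a_3,a_9\}.$$

The reflections $a_0$ and $a_1$ generate $Q$. The Cayley graph with edges $\{q,aq\}$, $a\in A$, is bipartite. It has no 4-cycle, because the twelve nonzero differences of $\{0,1,3,9\}$ are distinct modulo 13. Its girth is thus at least 6.

Let $H$ be an $r$-regular graph whose hop distance $d_H$ has constant curvature $\kappa_H$. Suppose that $Q$ acts on $H$ by automorphisms, and define

$$\rho(x)=\min_{q\ne1}d_H(x,qx),\qquad R(x)=\lfloor\rho(x)/2\rfloor .$$

We call the action *admissible* if $\rho\ge6$ everywhere, and we assume this throughout the section. The function $R$ is then at least 3. It is invariant under $Q$ and 1-Lipschitz for $d_H$.

The graph $G=G(H)$ consists of the edges of $H$, called *base edges*, and the *chords* $\{x,ax\}$ for $a\in A$. It is simple and regular of degree $D=r+4$. For the map $T$ of $G$, put

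$$\lambda=1-\frac{r\kappa_H}{2D},\qquad S=T/\lambda .$$

We compare the flow with the following length vectors, all equal to 1 on base edges. On chords, they are

$$\bar d(x,ax)=d_H(x,ax),\qquad \ell_s(x,ax)=\min\{s,R(x)/2\}\quad(s>0).$$

Note that $\ell_s\le\bar d$ and $\ell_1=\mathbf 1$. The first lemma says that the base edges do not feel the lengths of the chords.

**Lemma 4.1.** *If $d=1$ on all base edges, then $Sd=1$ on all base edges. If $d\le\beta$ on all base edges, then $Sd\le\beta\bar d$ on all edges.*

*Proof.* Let $xy$ be a base edge, and suppose that $d\le\beta$ on base edges. For each $a\in A$, move the mass at $ax$ to $ay$ along the base edge between them. This costs at most $2\beta/D$.

The remaining measures are $1-2/D$ times the measures $\mu_x^\alpha,\mu_y^\alpha$ of $H$, where $(1-2/D)(1-\alpha)=r/(2D)$ and $\alpha\ge\frac12$. By (1), they can be transported inside $H$ at cost at most $\beta(1-2/D-r\kappa_H/(2D))$. Thus $Td(x,y)\le\beta\lambda$. Summing this bound along shortest paths of $H$ proves the second assertion.

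Now let $d=1$ on base edges. The projection from $G$ to $H/Q$, with its hop metric, is 1-Lipschitz. It sends $\mu_x,\mu_y$ to the measures of the projected vertices with $1-\alpha=r/(2D)$. Lemma 3.1 and (1) give $Td(x,y)\ge\lambda$. ∎

The second lemma says that the chords grow.

**Lemma 4.2.** *Let $e=\{x,ax\}$ be a chord. Put $h=\min\{s,R(x)/2\}$ and $h'=\min\{s,(R(x)-1)/2\}$. Then*

$$T\ell_s(e)\ \ge\ h+\frac{4h-r(h-h')}{2D}.$$

*Proof.* We construct a 1-Lipschitz test function. On the Cayley graph of $Q$, let $g(q)+1$ be the distance from $q$ to $A\setminus\{a\}$, truncated at 3. Then $g$ is 1-Lipschitz and $|g|\le2$. Since the girth is at least 6,

$$g(b)=-1,\quad g(1)=0,\quad g(a)=1,\quad g(ba)=2\qquad(b\in A\setminus\{a\}).$$

Write $R=R(x)$ and $\psi(j)=\min\{s,\max(R-j,0)/2\}$. Define

$$f(z)=\sum_{q\in Q}g(q)\,\psi\bigl(d_H(qx,z)\bigr).$$

The points $qx$ are at least $2R$ apart in $H$. The balls $\{z:d_H(qx,z)<R\}$ are therefore disjoint, and no base edge joins two of them. As $\psi$ is $\frac12$-Lipschitz, $f$ changes by at most 1 along a base edge.

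Consider a chord $\{z,bz\}$. If $z$ lies in none of the balls, neither does $bz$, and $f$ vanishes at both ends. Otherwise $d_H(qx,z)=d_H(bqx,bz)=j<R$ for some $q$. Since $R(z)\ge R-j$,

$$|f(bz)-f(z)|=|g(bq)-g(q)|\,\psi(j)\le\psi(j)\le\ell_s(z,bz).$$

So $f$ is 1-Lipschitz for $\ell_s$.

The function $f$ vanishes at $x$ and at its base neighbors, and takes the values $-h,-h,-h,h$ at its chord neighbors. At $ax$ it equals $h$. It equals $h'$ at the base neighbors of $ax$, and $2h,2h,2h,0$ at the chord neighbors. Hence

$$T\ell_s(e)\ge\int f\,d\mu_{ax}-\int f\,d\mu_x=\Bigl(h+\frac{2h-r(h-h')}{2D}\Bigr)+\frac{2h}{2D}.\qquad∎$$

## 5 Convergence and Embedding

### 5.1 Convergence

We prove convergence on our graphs directly, without using the convergence theorem of [1].

**Theorem 5.1.** *Let $H$ be a cubic graph of girth at least 6 with an admissible action of $Q$. Then $G(H)$ has a metric $d^*$ of constant curvature $-2/7$ with the following properties.*

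1. *Base edges have length 1, and $d^*(x,ax)\ge R(x)/2$ for every chord.*
2. *For every length vector $d$, the sequence $S^td$ converges to a positive multiple of $d^*$. In particular, $d^*$ is the only constant curvature metric up to scale.*
3. *The iterate $S^t\mathbf 1$ equals 1 on base edges, and it is at least $\min\{(17/16)^t,R(x)/2\}$ on the chords at $x$.*

*Proof.* Here $D=7$, $\kappa_H=-2/3$ and $\lambda=8/7$. Since $R\ge3$, we have $h'\ge2h/3$ in Lemma 4.2. Together with Lemma 4.1, this gives

$$S\ell_s=1\ \text{ on base edges},\qquad S\ell_s\ge\tfrac{17}{16}\,\ell_s\ \text{ on chords}. \tag{2}$$

In particular $S\ell_s\ge\ell_{17s/16}$, and property 3 follows by monotonicity and Lemma 4.1.

**The fixed point.** Fix $s>0$, and let $u_t=S^t\ell_s$ and $v_t=S^t\bar d$. By (2) and Lemma 4.1, $u_t$ is nondecreasing, $v_t$ is nonincreasing, and $u_t\le v_t$. By (2) there is $\theta\in(0,1)$ with $S\ell_s\ge(1-\theta)\ell_s+\theta\bar d$. The map $S^t$ is monotone and concave, so

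$$u_{t+1}\ge(1-\theta)u_t+\theta v_t .$$

The two sequences therefore have the same limit $d^*$, which does not depend on $s$. By continuity $Sd^*=d^*$, so $d^*$ is a metric of curvature $2(1-\lambda)=-2/7$. Property 1 follows from $\ell_s\le d^*\le\bar d$ for all $s$.

**Arbitrary initial lengths.** Let $d^t=S^td$, and let $b_t$ be its restriction to base edges. Choose $\varepsilon>0$ with $d\ge\varepsilon d^*$. Then $b_t\ge\varepsilon$ for all $t$.

For a base edge $e=xy$, we can transport $\mu_x$ to $\mu_y$ as follows. Send mass $1/14$ along each of the four edges $ae$, $a\in A$. Send mass $1/14$ along each of the four base edges adjacent to $e$, toward $x$ or away from $y$. Send mass $8/14$ along $e$. After division by $\lambda$, this gives

$$b_{t+1}(e)\le Pb_t(e):=\frac12b_t(e)+\frac1{16}\sum_{e'\sim e}b_t(e')+\frac1{16}\sum_{a\in A}b_t(ae).$$

The matrix $P$ is symmetric, stochastic and irreducible, with positive diagonal. It thus has norm $\gamma<1$ on the vectors of mean zero.

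The mean of $b_t$ is nonincreasing, so it tends to some $\beta\ge\varepsilon$. The vectors $Pb_t-b_{t+1}$ are nonnegative and their means tend to zero, so they tend to zero. The mean-zero part $b_t^\circ$ of $b_t$ then satisfies $\|b^\circ_{t+1}\|_2\le\gamma\|b^\circ_t\|_2+o(1)$. Hence $b_t$ tends to the constant $\beta$.

Fix $\eta\in(0,1)$. For a large $t$, and then a small $s$, we have

$$(1-\eta)\beta\,\ell_s\le d^{t}\le(1+\eta)\beta\,\bar d,$$

where the upper bound is Lemma 4.1 applied to $d^{t-1}$. Iterating $S$ shows that the sequence is bounded and that all its accumulation points lie between $(1-\eta)\beta d^*$ and $(1+\eta)\beta d^*$. As $\eta$ is arbitrary, $d^t\to\beta d^*$.

Finally, if $d$ has constant curvature, every $d^t$ is a multiple of $d$. So $d$ is a multiple of $d^*$. ∎

### 5.2 Construction of the graph

A *piece* is a graph $X$ with an involutive automorphism $\sigma$ whose displacement $\delta=\min_x d_X(x,\sigma x)$ is at least 3, together with an integer $\Lambda\ge2$ that bounds its degrees. The next lemma places several pieces in one cubic graph.

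**Lemma 5.2.** *Let $(X_i,\sigma_i,\Lambda_i)$ be finitely many pieces with displacements $\delta_i$, the indices including 0 and 1. There is a cubic graph $H$ of girth at least 6, with an admissible action of $Q$ and at most $C\sum_i\Lambda_i^2|X_i|$ vertices, and there are injections $\iota_i:X_i\to V(H)$, such that:*

1. *For each $x\in X_i$, the pair $\{\iota_ix,\iota_i\sigma_ix\}$ is a chord of $G(H)$, and $R(\iota_ix)/2\ge\Lambda_i\delta_i/6$.*
2. *For each edge $xy$ of $X_i$, there is a path in $H$ from $\iota_ix$ to $\iota_iy$ with at most $3\Lambda_i$ edges. Each edge of $H$ lies on at most $\Lambda_i$ of these paths.*

*Proof.* Put $a^{(1)}=a_1$, and $a^{(i)}=a_0$ for $i\ne1$. The quotient $Y_i=X_i/\sigma_i$ is simple, and $X_i$ is a double cover of it. We may thus write $X_i=V(Y_i)\times\{1,a^{(i)}\}$, with edges

$$(u,q)\sim(v,q\,\omega(uv)) \tag{3}$$

for suitable labels $\omega(uv)\in\{1,a^{(i)}\}$ on the edges of $Y_i$. The involution $\sigma_i$ is multiplication by $a^{(i)}$.

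We build a labeled cubic graph $B$ in three steps. Edges have label 1 unless stated otherwise.

- Replace each vertex $u$ of $Y_i$ by a path $P_u$ with one vertex for each incident edge. Replace each edge $uv$ by a path of length $\Lambda_i$ between the corresponding vertices of $P_u$ and $P_v$. Give one edge of this path the label $\omega(uv)$.
- Take a new path, the *spine*, with one vertex for each piece. Join its $i$-th vertex, by a path of length $\Lambda_i\delta_i$, to an interior vertex of a subdivided edge of $Y_i$.
- Raise all degrees to 3 by attaching pendant gadgets. A gadget is a copy of the Heawood graph with one edge subdivided, attached by a bridge at the subdivision vertex.

The Heawood graph is cubic of girth 6. A cycle outside the gadgets traverses at least three subdivided edges of some $Y_i$. Hence $B$ has girth at least 6. It has at most $C\sum_i\Lambda_i^2|X_i|$ vertices, since $\delta_i\le|X_i|$.

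Let $H$ have vertex set $V(B)\times Q$ and edges given by (3). It covers $B$, so it is cubic of girth at least 6. The group $Q$ acts on it by left multiplication. Since $X_0$ and $X_1$ are connected, there are closed walks at a spine vertex with label products $a_0$ and $a_1$. These generate $Q$, so $H$ is connected.

A path from $(u,q)$ to $(u,q')$ with $q'\neq q$ projects to a closed walk with nontrivial label product. Such a walk contains a cycle, so the action is admissible.

Choose a vertex $\hat u$ in each $P_u$, and set $\iota_i(u,q)=(\hat u,q)$. Then $\iota_i\sigma_ix=a^{(i)}\iota_ix$. For property 2, lift the path from $\hat u$ to $\hat v$ through $P_u$, the subdivided edge $uv$, and $P_v$.

It remains to bound $R$. A closed walk at $\hat u$ of length less than $\Lambda_i\delta_i$ cannot reach the spine. Its label product equals that of a closed walk in $Y_i$ with fewer than $\delta_i$ edges, which is trivial by the definition of $\delta_i$. Thus $\rho(\iota_ix)\ge\Lambda_i\delta_i$, and property 1 follows from $R/2\ge\rho/6$. ∎

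### 5.3 Embedding of the graph

We need two kinds of pieces in which some vertex must be mapped close to its partner. Both arguments are classical, and we include them for completeness.

**Lemma 5.3.** *Let $X$ be a regular graph whose normalized adjacency matrix has second largest eigenvalue at most $3/4$. Let $\sigma$ be a permutation of its vertices. For every $M\in\mathcal M$ and every $F:X\to M$,*

$$\operatorname*{avg}_{x\in X}d_M(Fx,F\sigma x)^2\le20\operatorname*{avg}_{xy\in E(X)}d_M(Fx,Fy)^2 .$$

*Proof.* Squared distances add over the factors of $M$, so it is enough to treat one factor. For a map $f$ of mean zero into a Euclidean space, the spectral gap gives

$$\operatorname*{avg}_x\|f(x)\|^2\le2\operatorname*{avg}_{xy}\|f(x)-f(y)\|^2. \tag{4}$$

In a Hadamard manifold, let $o$ minimize $\sum_xd_M(o,Fx)^2$, and put $f=\exp_o^{-1}\circ F$. The first-order condition at $o$ says that $f$ has mean zero. The map $\exp_o^{-1}$ is 1-Lipschitz and preserves distances to $o$. Now (4) and the triangle inequality through $o$ give the claim with constant 8.

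For a sphere, apply the Euclidean case in the ambient space. Geodesic distance is between 1 and $\pi/2$ times chordal distance, and $8(\pi/2)^2<20$. ∎

Let $X(k,L)$ be the graph of integer points on the boundary of $[-L,L]^{k+1}$, two points being adjacent when their $\ell_\infty$ distance is 1. Its degrees are at most $3^{k+1}$, and the antipodal map has displacement at least $2L$. Its diameter is at most $6L$, since each facet has diameter at most $2L$ and any two facets meet a common facet.

**Lemma 5.4.** *Let $M$ be a Euclidean space, a hyperbolic space or an open hemisphere, of dimension $k$. Suppose that $F:X(k,L)\to M$ sends adjacent vertices to points at distance at most $\gamma$. For a hemisphere, assume that $\gamma$ is less than the radius of the sphere. Then $d_M(F(x),F(-x))\le2\gamma$ for some vertex $x$.*

*Proof.* Identify $M$ with a convex subset of $\mathbb R^k$ in which geodesics are straight. We use the Klein model for hyperbolic space and central projection for the hemisphere. Closed balls of radius $\gamma$ in $M$ become convex sets.

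Extend $F$ to a continuous map $\tilde F$ on the boundary of the cube by multilinear interpolation on each unit cell. The vertices of a cell are pairwise adjacent. By convexity, the image of the cell lies within distance $\gamma$ of the image of each of its vertices.

The Borsuk–Ulam theorem gives a point $z$ with $\tilde F(z)=\tilde F(-z)$. Any vertex $x$ of a cell containing $z$ has the required property. ∎

We can now prove the main result.

**Theorem 5.5.** *For infinitely many $m$ there is a 7-regular unweighted graph $G$ with $m$ edges that has the following properties.*

1. *Up to scale, $G$ has a unique constant curvature metric $d^*$. Its curvature is $-2/7$, and the discrete Ricci flow converges to it from every initial metric.*
2. *Before the flow, $c_{\mathbb R^7}(G,\mathbf 1)=1$.*
3. *For every $M\in\mathcal M$, every map from $(G,d^*)$ to $M$ has mean square distortion at least $c\log m$. For the $t$-th iterate of the hop metric, the bound is $c\min\{(17/16)^t,\log m\}$.*
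4. *For every $k\ge2$ and every model space $M$ of dimension $k$,*
$$c_M(G,d^*)\ge c\,(m^{1/k}+\log m).$$

*Proof.* Lubotzky, Phillips and Sarnak [17] construct, for infinitely many $n$, a connected nonbipartite 6-regular graph on $n$ vertices with girth at least $\frac23\log_5n$, all of whose nontrivial eigenvalues have absolute value at most $2\sqrt5$. Fix such a graph, with $n$ large. We use the following pieces.

- $X_0$ is its bipartite double cover, with $\sigma_0$ exchanging the sheets and $\Lambda_0=6$. Its second normalized eigenvalue is at most $2\sqrt5/6<3/4$. A path from $x$ to $\sigma_0x$ projects to an odd closed walk, so $\delta_0\ge\frac23\log_5n$.
- $X_1$ is the cycle of length $2n$ with the antipodal map. Here $\Lambda_1=2$ and $\delta_1=n$.
- For each $k\ge2$ such that $L_k=\lfloor n^{1/k}/500\rfloor\ge2$, we take $X_k=X(k,L_k)$ with the antipodal map and $\Lambda_k=3^{k+1}$.

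For the last pieces, $|X_k|\le2(k+1)(3L_k)^k\le(9L_k)^k$, so $\Lambda_k^2|X_k|\le(243L_k)^k\le2^{-k}n$. Let $H$ be given by Lemma 5.2, and let $G=G(H)$. Then $n\le m\le Cn$.

Property 1 is Theorem 5.1. For property 2, color $G$ properly with eight colors and send the colors to the vertices of a regular simplex.

**Arbitrary dimension.** Let $d$ be $d^*$ or $S^t\mathbf 1$, and let $E_0$ be the set of the $n$ chords $\{\iota_0x,\iota_0\sigma_0x\}$. Base edges have length 1. By Theorem 5.1 and Lemma 5.2, the chords of $E_0$ have length at least $h$, where $h=\delta_0$ for $d^*$ and $h=\min\{(17/16)^t,\delta_0\}$ for the iterate.

Given $F:V\to M$, apply Lemma 5.3 to $F\circ\iota_0$. Each edge of $X_0$ corresponds to a path of at most 18 base edges, and each base edge is used at most 6 times. Therefore

$$h^2\sum_{e\in E_0}\tau_e^2\le C\sum_{e\in E}\tau_e^2 .$$

By the Cauchy–Schwarz inequality,

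$$n^2\le\sum_{e\in E_0}\tau_e^2\sum_{e\in E_0}\tau_e^{-2}\le\frac{C\,m^2}{h^2}\operatorname{dist}_2(F)^2 .$$

Since $m\le Cn$, this proves property 3.

**Dimension $k$.** In view of property 3, it suffices to prove $\operatorname{dist}(F)\ge c\,m^{1/k}$. If $L_k<2$, then $m^{1/k}\le C$ and there is nothing to prove. Otherwise write $L=L_k$ and $\Lambda=\Lambda_k$, and rescale $M$ so that $\max_e\tau_e=1$. Then $F\circ\iota_k$ sends adjacent vertices to points at distance at most $3\Lambda$, and its image has diameter at most $18\Lambda L$.

*First case:* $M$ is Euclidean, hyperbolic, or a sphere of radius greater than $18\Lambda L$. For such a sphere, the image of $F\circ\iota_k$ lies in an open hemisphere. Lemma 5.4 gives a chord $\{\iota_kx,\iota_k(-x)\}$ whose ends are mapped at distance at most $6\Lambda$. Its length is at least $\Lambda\delta_k/6\ge\Lambda L/3$. So $\operatorname{dist}(F)\ge L/18$.

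*Second case:* $M$ is a sphere of radius at most $18\Lambda L$. The piece $X_1$ provides a chord of length at least $n/3$, whose ends are mapped at distance at most $18\pi\Lambda L$. As $n\ge(500L)^k\ge\Lambda L^2$, we obtain $\operatorname{dist}(F)\ge L/(54\pi)$.

In both cases $\operatorname{dist}(F)\ge cL\ge c\,m^{1/k}$. ∎

Because $d^*$ is the only constant curvature metric, the bounds for $d^*$ do not depend on how it is computed. They apply equally to any other step size, or to a continuous-time flow, that equalizes this curvature on $G$.

## 6 Zero and Positive Limit Curvature

All the limit curvatures reported in [1] are negative, as in Theorem 5.5. One might hope that the Euclidean and spherical cases behave better. The next theorem excludes this when the degree may be logarithmic.

**Theorem 6.1.** *For infinitely many $m$ there is a regular unweighted graph $G$, with $m$ edges and degree $O(\log m)$, on which the flow started from the hop metric converges to a metric $d^*$ of constant curvature zero, and*

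$$c_M(G,d^*)\ge c\log m\qquad\text{for all }M\in\mathcal M.$$

*The same statement holds with positive constant curvature in place of zero.*

*Proof.* **The base graph.** Let $N$ be large, $\Gamma=\mathbb Z_{26}^N$ and $p=128N$. Choose $s_1,\dots,s_p\in\Gamma$ independently and uniformly. Let $H$ be the Cayley graph of $\Gamma$ with generators $js_i$, $j\in J$. We take $J=\{\pm1\}$ for curvature zero and $J=\mathbb Z_{26}\setminus\{0\}$ for positive curvature.

A fixed nonzero $z\in\mathbb Z_{26}^p$ satisfies $\sum_iz_is_i=0$ with probability at most $2^{-N}$. So, with probability tending to 1, every such relation has at least 6 nonzero coordinates.

For a nontrivial character $\chi$ of $\Gamma$, the corresponding normalized eigenvalue is the mean of the $p$ independent variables $|J|^{-1}\sum_{j\in J}\chi(js_i)\in[-1,1]$. For $J=\{\pm1\}$, each has expectation 0. In the other case, each equals 1 with probability at most $\frac12$ and is negative otherwise. By Hoeffding's inequality, the eigenvalue exceeds $3/4$ with probability at most $e^{-p/32}$. Since $26^Ne^{-4N}\to0$, we can fix generators with no such short relation and with all nontrivial eigenvalues at most $3/4$.

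The graph $H$ is then connected. It is a quotient of the $p$-th Cartesian power of $C_{26}$ or $K_{26}$, and Lemma 3.1 applies to this quotient. Hence $\kappa_H=0$ or $\kappa_H=26/(25p)$, respectively.

**The action.** For a small absolute constant $\varepsilon>0$, the ball $U$ of radius $\varepsilon N$ around 0 has at most $\sum_{j\le\varepsilon N}\binom pj25^j<2^N$ elements. The subgroup $2\Gamma\cong\mathbb Z_{13}^N$ has index $2^N$, so some coset $w+2\Gamma$ misses $U$. It also contains $(13^N-1)/12\ge2^N$ subgroups of order 13, so one of them, generated by $v$ say, meets $U$ only at 0.

Let $Q$ act by the maps $x\mapsto x+jv$ and $x\mapsto w+jv-x$, for $j\in\mathbb Z_{13}$. These are automorphisms of $H$. A nonidentity map displaces $x$ by a nonzero multiple of $v$ or by an element of $w+2\Gamma$. Thus $\rho>\varepsilon N$, and the action is admissible.

**The flow.** Let $G=G(H)$ and $s_0=(\min_xR(x)-1)/2$, so that $s_0\ge\max\{1,cN\}$. For $1\le s\le s_0$ we have $h=h'=s$ in Lemma 4.2. Since $\lambda\le1$, the vector $S\ell_s$ is at least $(1+2/D)s$ on chords, and it equals 1 on base edges.

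It follows that $S^t\mathbf 1$ is nondecreasing and that its chords eventually have length at least $s_0$. By Lemma 4.1 it is bounded by $\bar d$. It therefore converges to a fixed point $d^*$ of $S$, with unit base edges and constant curvature $r\kappa_H/D$.

Finally, let $F:V\to M$, and rescale $M$ so that $\max_e\tau_e=1$. Lemma 5.3, applied to $H$ with $\sigma=a_0$, gives a chord whose ends are mapped at distance at most $\sqrt{20}$. Hence $\operatorname{dist}(F)\ge s_0/\sqrt{20}\ge cN$. The degree is $O(N)$ and $\log m=\Theta(N)$, which completes the proof. ∎

## 7 Embeddings That Can Be Guaranteed

### 7.1 General graphs

The following bound does not use the flow. It is Matoušek's argument [9], with the union bound taken over edges instead of all pairs.

**Proposition 7.1.** *For every metric $d$ on a graph with $m$ edges and every model space $M$ of dimension $k$,*

$$c_M(G,d)\le C\,m^{1/k}\log m\,\Bigl(1+\sqrt{(\log m)/k}\Bigr).$$

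*Proof.* Embed the at most $m+1$ vertices in a Euclidean space with distortion $O(\log m)$ [7]. Then apply a matrix $Z$ with $k$ rows and independent standard Gaussian entries. For a unit vector $u$, the standard tail bounds are

$$\Pr\bigl(\|Zu\|\le\varepsilon\sqrt k\bigr)\le(\sqrt e\,\varepsilon)^k,\qquad \Pr\bigl(\|Zu\|\ge\sqrt k+b\bigr)\le e^{-b^2/2}.$$

Take $\varepsilon=(4m)^{-1/k}/\sqrt e$ and $b=\sqrt{2\ln(4m)}$. With probability at least $\frac12$, neither event occurs for the direction of any edge. This proves the bound in $\mathbb R^k$. For a general $M$, shrink the configuration and apply the exponential map at a point. ∎

Thus Theorem 5.5 is optimal up to a factor $O(\log^{3/2}m)$ in every dimension $k\ge2$. Theorems 5.5 and 6.1 are optimal up to a constant for $k\ge\log m$.

### 7.2 Graphs without short cycles

In our examples, a long chord at one end of a base edge is matched by a chord at the other end, and the two lie on a 4-cycle. We now show that, in bounded degree, short cycles are necessary for large distortion.

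**Theorem 7.2.** *Let $G$ be an unweighted graph of maximum degree $\Delta$ and girth at least $8\Delta+3$. Let $d$ be a constant curvature metric on $G$, or any iterate of the flow started from the hop metric. Then the lengths of adjacent edges differ by a factor of at most $40\Delta^2$, and*

$$c_{\mathbb R^2}(G,d)\le80\Delta^3 .$$

*Proof.* We first check that $Td\le2d$. Routing all the mass through $x$ and $y$ gives $Td(x,y)\le d(x,y)+\max_ed(e)$. For a constant curvature metric, apply this to a longest edge. For the hop metric it gives $T\mathbf 1\le2\cdot\mathbf 1$, and monotonicity extends this to all iterates.

By the triangle inequality, $W_d(\mu_u,\mu_v)\le2d(u,v)$ for all vertices $u,v$. Each vertex of the closed neighborhood $N[u]$ has $\mu_u$-mass at least $1/(2\Delta)$. Hence

$$d(u',N[v])\le4\Delta\,d(u,v)\qquad\text{for every }u'\in N[u]. \tag{5}$$

Let $d_-(u)$ and $d_+(u)$ be the least and greatest lengths of an edge at $u$. Applying (5) to the far end of a longest edge at $u$ gives

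$$d_+(v)\ge d_+(u)-5\Delta\,d(u,v). \tag{6}$$

Let $K=\max_u d_+(u)/d_-(u)$, attained at $x$. Rescale so that $x$ has neighbors $y$ and $x'$ with $d(x,y)=1$ and $d(x,x')=K$. We may assume $K>4\Delta+1$. By (5), there is a shortest path of length at most $4\Delta$ from $x'$ to some $y'\in N[y]$. It avoids $x$ and $y$, which are farther than $4\Delta$ from $x'$.

This path forms a cycle with the edges $y'y$, $yx$ and $xx'$, so it has at least $8\Delta$ edges. Some vertex $z$ on it therefore has $d_-(z)\le\frac12$. Since $d_+(x')\ge K$, inequality (6) gives $d_+(z)\ge K-20\Delta^2$. By the maximality of $K$, we get $K\ge2(K-20\Delta^2)$, that is, $K\le40\Delta^2$.

To embed $G$, take a proper coloring $\chi$ with colors $0,\dots,\Delta$, and put

$$F(u)=d_-(u)\,e^{2\pi i\chi(u)/(\Delta+1)}\in\mathbb C .$$

For an edge $uv$, we have $|F(u)-F(v)|\le d_-(u)+d_-(v)\le2d(u,v)$. The two points lie on rays at an angle of at least $2\pi/(\Delta+1)$, so $|F(u)-F(v)|\ge d_-(u)/\Delta\ge d(u,v)/(K\Delta)$. The distortion is at most $2K\Delta\le80\Delta^3$. ∎

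## 8 Conclusion

Constant discrete Ricci curvature does not imply that edge lengths can be realized, even approximately, in a Euclidean, hyperbolic or spherical space. On 7-regular unweighted graphs, the flow can start from lengths of distortion 1 and converge to a unique limit of distortion $\Omega(m^{1/k}+\log m)$ in dimension $k\ge2$. Arbitrary metrics are worse by at most a polylogarithmic factor, and by at most a constant when the dimension is unrestricted. An approximate form of the embedding theorem of [1] does hold for unweighted graphs whose girth is large compared with their degree.

These are worst-case results, and they do not determine the distortion of particular networks such as the Internet graph studied in [1]. We also leave open the cases of maximum degree between 3 and 6, of nonnegative limit curvature in bounded degree, and the least girth for which the distortion is bounded in terms of $\Delta$.
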